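# Sparse Mixed Linear Regression in Polynomial Time: Sharp Sample Exponents for General Sub-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of labels and $s$-sparse regression vectors in $\mathbb R^d$ from a mixture of linear regressions with an unknown sub-Gaussian design. For two components, Barik and Honorio stated a guarantee for the global optimum of a non-convex program with order $s^3\log^2 d$ samples per component. That statement needs an identifiability condition. Under such a condition and an explicit label margin, we show that order $s\log d$ samples per component suffice, without mutual incoherence. We then determine the cost of computation. If the mixing weights differ by $\gamma$, polynomial time suffices once the total sample size is also at least a constant times $\min\{s/\gamma^2,s^4\}\log d$. A lower bound for low-degree polynomials matches this up to logarithmic factors. The exponent four does not grow with the number of components: order $s^4\log d$ samples suffice for every fixed number of separated components.

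## 1 Introduction

We consider $n$ observations, each produced by one of $K$ sparse linear models:
$$y_i=\langle X_i,\beta^*_{z_i}\rangle+e_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$
The labels $z_i\in\{1,\dots,K\}$ are hidden, and each $\beta_j^*\in\mathbb R^d$ has at most $s$ non-zero entries. Such models describe data pooled from unrecorded subpopulations. We want to recover every label and to estimate each vector as accurately as if the labels had been given.

For $K=2$, the main theorem of Barik and Honorio [1] asserts label and support recovery for general sub-Gaussian designs from order $s^3\log^2d$ samples per component. They leave $K>2$ open. Their theorem concerns a global optimum, and the accompanying invexity argument does not show that this optimum can be computed. Their assumptions also admit instances that no estimator can solve. Appendix A explains both points.

**Related Work.** Existing efficient methods restrict the design or need a warm start.

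- Chen, Yi and Caramanis [2] treat two dense components when the covariates have independent entries.
- Zhang et al. [3] analyze sparse EM for Gaussian designs, given a good initial point.
- For standard Gaussian designs, Arpino and Venkataramanan [4] prove a low-degree barrier near $s^2$ samples in the symmetric balanced case. They recover the joint support from order $s\log d$ samples when the first moment reveals it.
- Cao, Qi and Wang [5] handle many components in polynomial time, with standard Gaussian covariates and $\mathrm{poly}(d)$ samples.
- The list-decoding method of Karmalkar, Klivans and Kothari [6] needs certifiable anti-concentration and $\mathrm{poly}(d)$ samples.

In the closely related problem of sparse phase retrieval, Eldar and Mendelson [7] prove stable identifiability from order $s\log(ed/s)$ sub-Gaussian measurements, without an efficient algorithm. Li and Voroninski [8] give a convex program that uses order $s^2\log d$ Gaussian measurements.

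**Contribution.**

- **Fewer samples.** We replace $s^3\log^2d$ by $s\log d$ and remove incoherence. For two components with any fixed imbalance, this is achieved in polynomial time.
- **An algorithm for general designs.** Order $s^4\log d$ samples suffice in polynomial time, even for balanced mixtures and dependent covariates of unknown law.
- **More components.** The exponent stays at four for every fixed $K$. The natural polynomial loss $\prod_j(y-\langle X,\beta_j\rangle)^2$ has degree $2K$, and entrywise estimation of its coefficients would use order $s^{2k}\log d$ samples.
- **A matching barrier.** Neither term of $\min\{s/\gamma^2,s^4\}$ can be improved by low-degree tests, beyond logarithmic factors.

## 2 Problem Setup

The triples $(X_i,z_i,e_i)$ are i.i.d. copies of $(X,z,e)$, whose three parts are independent. We write $p_j=\mathbb P(z=j)$. We scale the design so that
$$\mathbb E e^{\langle u,X\rangle}\le e^{\|u\|^2/2},\qquad \mathbb E \exp(te)\le \exp(\sigma^2t^2/2)$$
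for all $u\in\mathbb R^d$ and $t\in\mathbb R$. In particular, $X$ and $e$ are centered and $\Sigma=\mathbb EXX^\top\preceq I$. We take $d\ge3$ and $\sigma>0$. For noiseless data, $\sigma$ may be arbitrarily small. Let
$$D=\max_{j,l}\|\beta^*_j-\beta_l^*\|>0.$$
When $K=2$, we order the components so that $p_1\ge p_2$, and we put $\gamma=p_1-p_2$ and $\Delta=\beta_1^*-\beta_2^*$.

We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$ for the sum of the absolute entries of an array. Set
$$N(u)=\|u\|+\|u\|_1/\sqrt s.$$
The vector $G$ is standard Gaussian. The relation $W\preceq_{\rm cx}W'$ means that $\mathbb E\varphi(W)\le\mathbb E\varphi(W')$ for every convex $\varphi$.

Constants $C,c$ depend only on $K$ and the parameters $\kappa,\nu$ of Section 4.1. "With high probability" means with probability at least $1-C/d$. An algorithm is *efficient* if it uses $(nd)^C$ arithmetic operations, Gaussian draws and explicit convex programs of polynomial size. We ignore round-off in solving those programs. Algorithms are given $K,s,\sigma,\kappa,\nu$, and the algorithm for unbalanced mixtures is also given $\gamma$.

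We split the data into two halves, and each half into five batches of size $m=\lfloor n/10\rfloor$. The average over a batch is denoted by $\widehat{\mathbb E}$.

## 3 A Second-Moment Relaxation

Lemma 5.4 will provide a center $b_0$ and a scale $R$ such that
$$Y:=\frac{y-\langle X,b_0\rangle}{R}=\langle X,a_z\rangle+\frac eR,\qquad a_j:=\frac{\beta_j^*-b_0}{R},\qquad N(a_j)\le1.\tag{2}$$
For $v=(v_1,\dots,v_K)\in\mathbb R^{Kd}$, define
$$M_v=\sum_jv_jv_j^\top,\qquad Q_v(x)=x^\top M_vx,\qquad w=(1,v)\in\mathbb R^{Kd+1}.$$
With $v_j^*=\sqrt{p_j}\,a_j$, we have
$$f(X):=\mathbb E[Y^2\mid X]=Q_{v^*}(X)+\mathbb Ee^2/R^2.$$
As in Chaganty and Liang [9], we regress $Y^2$ on $XX^\top$. The population objective is
$$\mathcal R(v)=\mathbb E\big[Q_v(X)^2-2Y^2Q_v(X)\big]=\mathbb E(Q_v(X)-f(X))^2-\mathbb Ef(X)^2.\tag{3}$$
It has degree four for every $K$. Let $\widehat{\mathcal R}$ be obtained by replacing every entry of $\mathbb EX^{\otimes4}$ and $\mathbb E[Y^2XX^\top]$ by its median-of-means estimate, using order $\log d$ blocks.

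For a general design, (3) need not identify $M_{v^*}$. We will instead list polynomially many candidates, one of which is near $v^*$.

**Definition 3.1 (Pseudo-expectation).** A pseudo-expectation is a linear functional $\widetilde{\mathbb E}$ on polynomials in $v$ of degree at most four, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}P^2\ge0$ whenever $\deg P\le2$.

Variances and covariances of quadratics are defined by the usual formulas. They obey the Cauchy–Schwarz inequality.

**Definition 3.2 (Relaxed MLR).** Let $\mathcal P_0$ be the compact convex set of pseudo-expectations with
$$\widetilde{\mathbb E}\|v\|^4\le1,\qquad\|\widetilde{\mathbb E}M_v\|_1\le s,\qquad\|\widetilde{\mathbb E}[M_v\otimes M_v]\|_1\le s^2.$$
For $\delta>0$, let $\mathcal P$ consist of those members for which $\widetilde{\mathbb E}\widehat{\mathcal R}$ is within $3\delta$ of its minimum over $\mathcal P_0$.

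Let $\mathcal H$ be the set of laws of centered Gaussian symmetric matrices $H$ of order $Kd+1$ with $\mathbb EH^2\preceq I$. We identify each law with its covariance, so $\mathcal H$ is compact and convex.

**Definition 3.3 (Randomized search).** Fix $\alpha,\zeta\in(0,1)$. Start from $\Theta=0$ and repeat the following $T=\lfloor160\log(Kd+2)/\alpha\rfloor+1$ times.

1. Put $\Omega=2e^\Theta/(1+\operatorname{tr}e^\Theta)$. Record the vector $g\in\mathbb R^{Kd}$ obtained by deleting the top entry of the first column of $\Omega$.
2. Put $\mathcal P_g=\{\widetilde{\mathbb E}\in\mathcal P:\widetilde{\mathbb E}\|v-g\|^2\ge\zeta^2\}$. Stop if this set is empty.
3. Choose a law in $\mathcal H$ that maximizes
$$\min_{\widetilde{\mathbb E}\in\mathcal P_g}\ \mathbb E_H\widetilde{\mathbb E}\langle H,ww^\top-\Omega\rangle^2.\tag{4}$$
4. Draw $H$ from this law and add $\tau H$ to $\Theta$, where $\tau=\sqrt\alpha/40$.

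Step 3 is a bilinear game over two sets with semidefinite descriptions of polynomial size, so it is a convex program. The update is matrix multiplicative weights [10]. Reducing correlations before rounding is an idea from [11], and Gaussian guesses that succeed with inverse polynomial probability appear in [12].

## 4 Main Results

### 4.1 Assumptions

The first assumption says that $K$ hyperplanes through the origin cannot nearly cover the design.

**Assumption 4.1 (Identifiability).** There is $\kappa\in(0,1]$ such that $\mathbb E\min_{l\le K}|\langle X,u_l\rangle|\ge\kappa$ for all unit vectors $u_1,\dots,u_K$.

For $K=2$, this is a form of the stability condition of [7]. It holds with $\kappa=t/2$ if $\mathbb P(|\langle X,u\rangle|\le t)\le1/(2K)$ for all unit $u$. By homogeneity and Jensen's inequality, it gives $\Sigma\succeq\kappa^2I$ and, for arbitrary vectors,
$$\mathbb E\min_{l\le K}|\langle X,u_l\rangle|\ge\kappa\min_l\|u_l\|,\qquad
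\mathbb E\Big[|\langle X,u\rangle|\min_{l<K}|\langle X,u_l\rangle|\Big]\ge\kappa^2\|u\|\min_{l<K}\|u_l\|.\tag{5}$$

**Assumption 4.2 (Weights and separation).** There is $\nu\in(0,1)$ such that $p_j\ge\nu$ and $\|\beta_j^*-\beta_l^*\|\ge\nu D$ for all $j\ne l$.

Corollary 4.5 removes this assumption when $K=2$. Exact labeling also needs the margin condition of [1], which we treat as an event.

**Definition 4.3 (Margin).** The event $\mathcal M$ holds if, for all $i$ and all $l\ne z_i$,
$$(y_i-\langle X_i,\beta_l^*\rangle)^2-(y_i-\langle X_i,\beta^*_{z_i}\rangle)^2\ge2\epsilon.$$

We will require $\epsilon\ge C\sigma^2\log(nd)$. This scale is natural. With Gaussian noise, if two candidate means are within $c\sigma\sqrt{\log d}$, even the true vectors mislabel the sample with probability much larger than $1/d$.

### 4.2 Main Theorem

**Theorem 4.4.** Let Assumption 4.1 hold, and let $\epsilon\ge C\sigma^2\log(nd)$. Consider any row of the following table.

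| | Further hypotheses | Sample size | Estimator |
|---|---|---|---|
| (a) | Assumption 4.2 | $n\ge Cs\log d$ | exhaustive search |
| (b) | Assumption 4.2 | $n\ge Cs^4\log d$ | efficient |
| (c) | Assumption 4.2, and $\mathbb E(X^\top AX)^2\ge\kappa^4\lVert A\rVert_F^2$ for all symmetric $A$ | $n\ge Cs^2\log d$ | efficient |
| (d) | $K=2$ | $n\ge C(\gamma^{-2}+p_2^{-1})s\log d$ | efficient |

There is an estimator of the indicated kind with the following guarantee. Outside an event of probability $C/d$, whenever $\mathcal M$ holds, its output has these properties up to one permutation of the components:

1. All labels are correct: $\hat z_i=z_i$ for every $i$.
2. For every $j$, $\ \|\hat\beta_j-\beta_j^*\|\le C\sigma\sqrt{s\log d/(np_j)}$.
3. If all non-zero entries of $\beta_j^*$ have magnitude at least $C\sigma\sqrt{\log d/(np_j)}$, then $\operatorname{sign}(\hat\beta_j)=\operatorname{sign}(\beta_j^*)$.

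In (a)–(c), if the margin is replaced by $\sigma\le cD$, an intermediate stage still estimates every $\beta_j^*$ within $C\sigma$, with high probability. In (d), the constants depend only on $\kappa$.

Row (c) includes every Gaussian design that satisfies Assumption 4.1. The searches in (a) and (c) adapt ideas from [7] and [2, 8, 9], respectively. The main work is in (b).

**Corollary 4.5.** Let $K=2$, let Assumption 4.1 hold, and let $\epsilon\ge C\sigma^2\log(nd)$. The guarantee 1–3 is attainable when $np_2\ge Cs\log d$. It is attainable efficiently when
$$n\ge C\Big(\frac s{p_2}+\min\Big\{\frac s{\gamma^2},s^4\Big\}\Big)\log d.$$
All constants depend only on $\kappa$.

*Proof.* If $\gamma>1/2$, use (d). Otherwise Assumption 4.2 holds with $\nu=1/4$, and we use (a), (b) or (d). ∎

Compared with [1], we drop incoherence and the dependence of the error on $\|\beta_j^*\|_1$. The signal strength in property 3 is smaller, by a factor $\sqrt s$, than the one implied by their error bound. We add Assumption 4.1 and quantify the margin. We make no claim about supports below the threshold in property 3.

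### 4.3 A Matching Barrier

Let $\beta$ be uniform among vectors with $s$ entries equal to $s^{-1/2}$ and all other entries zero. Given $\beta$, generate $n$ independent samples
$$X=\xi\beta+(I-\beta\beta^\top)G,\qquad y=t\xi,$$
where $\xi,t,G$ are independent, $\xi$ is a uniform sign, and $t$ is a sign with mean $\gamma$. Call the law of the data $\mathbb P_1$. This is model (1) with $\beta_1^*=-\beta_2^*=\beta$ and no noise. It has $\Sigma=I$ and margin $\epsilon=2$, so it meets all three assumptions of [1].

Under $\mathbb P_0$, the covariates are standard Gaussian and the responses are independent uniform signs. Define
$$\mathrm{Adv}_k=\sup_{\deg P\le k}\frac{\mathbb E_1P}{(\mathbb E_0P^2)^{1/2}}.$$

**Theorem 4.6.** For every $\beta$ and $K$, this design satisfies Assumption 4.1 with $\kappa=1/(8K)$. If $2k\le s\le d^{1/4}$ and
$$n\le\frac1{24}\min\Big\{\frac s{\gamma^2},\frac{s^4}{k^3}\Big\}\log d,$$
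then $\mathrm{Adv}_k^2=1+O(d^{-1/4})$ as $d\to\infty$.

Support recovery yields a test between the two laws: check whether $|\langle X,\beta\rangle|=1$ on a held-out sample. Bounded advantage at polylogarithmic degree is standard evidence of hardness, although it is not an unconditional lower bound for all algorithms. In this sense the exponent four is optimal, and $s^3\log^2d$ samples are too few for efficient recovery in general.

The barrier carries over to $K>2$. Take $\gamma=0$. With probability $1-2/K$, replace each response by $jX_{i1}$, with $j$ uniform in $\{3,\dots,K\}$. Under $\mathbb P_1$, this produces a $K$-component instance with $\nu=1/(K+1)$.

## 5 Theoretical Analysis

**Proof Sketch.** On each half of the data we normalize the responses, build a list of candidates, and select a rough estimate of each component. A weighted median regression reduces the error to $O(\sigma)$. Each half then labels the other, and a sparse regression on each class finishes the job.

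Every step before labeling uses a fresh batch and is analyzed conditionally on the earlier batches. Assumption 4.1 holds throughout. Assumption 4.2 is used in Lemmas 5.4 and 5.7–5.9. The lemmas are proved in the appendices.

### 5.1 Consequences of the Margin

Let $\ell=\sqrt{2\log(2nd)}$, and let $\theta\le1/2$ be a small positive constant, to be chosen in Section 5.6.

**Lemma 5.1.** Suppose that $\mathbb P(\mathcal M)\ge2/d$, $n\ge2\log d$ and $\sqrt{2\epsilon}\ge(1+1/\theta)\sigma\ell$. Then $\sigma\le\theta D$. If $K=2$, then also
$$\mathbb E\big(|e|-\theta|\langle X,\Delta\rangle|\big)_+\le\sigma\sqrt{\log d/n}.\tag{6}$$

The guarantee 1–3 is trivial if $\mathbb P(\mathcal M)<2/d$. We therefore assume $\sigma\le\theta D$ from now on. Inequality (6) is needed only in case (d).

### 5.2 Weighted Median Regression

**Lemma 5.2.** Let $(U_i,r_i)_{i\le m}$ be i.i.d., where $U_i$ has at most $d^2$ coordinates, each with sub-exponential norm at most $A$. Let $h$ be 1-Lipschitz, $B>0$ and $m\ge\log d$. With high probability,
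$$\sup_{\|u\|_1\le B}\big|(\widehat{\mathbb E}-\mathbb E)[h(r-\langle U,u\rangle)-h(r)]\big|\le CAB\sqrt{\log d/m}.$$

**Lemma 5.3.** Let $\omega=\omega(X,y)\ge0$ have sub-Gaussian norm at most $A$, and put $L(b)=\mathbb E\,\omega|y-\langle X,b\rangle|$. Suppose that $b^\circ$ is $2s$-sparse and that, for some $\mu,r>0$,
$$L(b^\circ+u)-L(b^\circ)\ge\mu(\|u\|-r)\quad\text{for all }u.\tag{7}$$
If $m\ge C(1+A/\mu)^2s\log d$, then with high probability every minimizer $\hat b$ of
$$\widehat{\mathbb E}\,\omega|y-\langle X,b\rangle|+\frac{\mu}{4\sqrt s}\|b\|_1\tag{8}$$
satisfies $N(\hat b-b^\circ)\le8r$.

Problem (8) is a linear program. Its first use is the normalization (2).

**Lemma 5.4.** If $m\ge Cs\log d$, we can efficiently compute $b_0$ and $R$ such that, with high probability, (2) holds and $D\le R\le C_0D$. Here $C_0=5040/(\nu\kappa^3)$.

### 5.3 Building a List

The next lemma is a dimension-free bound on the mean of a quartic form. Its proof uses van Handel's comparison theorem [13] and the coupling of Hua, Song and Tudose [14]. Sub-Gaussian comparison was applied to sum-of-squares relaxations in [15], and martingale couplings were used for polynomial moments in [16].

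**Lemma 5.5.** There is an absolute constant $C$ such that every homogeneous quartic polynomial $\Phi$ on $\mathbb R^d$ satisfies
$$|\mathbb E\Phi(X)|\le C\sup_{W\preceq_{\rm cx}G}\mathbb E\|\nabla^2\Phi(W)\|_*.$$

It implies that a nearly optimal pseudo-expectation is concentrated near one point, unless some bounded quadratic form detects its spread.

**Lemma 5.6.** Let $\alpha\le1$. Suppose that $\widetilde{\mathbb E}\|v\|^4\le1$ and $\widetilde{\operatorname{Var}}(w^\top Hw)\le\alpha\|H\|^2$ for all symmetric $H$. Then the covariance matrix $S$ of $v$ under $\widetilde{\mathbb E}$ satisfies
$$\frac{2\kappa^4}K(\operatorname{tr}S)^2\le\mathbb E_X\widetilde{\operatorname{Var}}\,Q_v(X)+C\sqrt\alpha.$$

An *$\eta$-list* is a finite subset of the unit ball of $\mathbb R^d$ that contains a point within $\eta$ of each $a_j$.

**Lemma 5.7.** Fix $\eta\in(0,1)$, allow the constants to depend on $\eta$, and let $\theta$ be small enough. In case (a), we can construct an $\eta$-list of size at most $d^{Cs}$. In cases (b) and (c), we can efficiently construct a set of size at most $d^C$ that is an $\eta$-list with high probability.

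### 5.4 From a List to Accurate Vectors

Set
$$\eta_0=\nu^2\kappa^2/8,\qquad\eta=\nu\kappa\eta_0/(5C_0),\qquad C_1=16C_0/\eta_0.$$

**Lemma 5.8.** Let $\mathcal L$ be an $\eta$-list, $\theta\le\eta$ and $m\ge C\log(d|\mathcal L|)$. Let $(c_1,\dots,c_K)\in\mathcal L^K$ minimize $\widehat{\mathbb E}\min_l|Y-\langle X,c_l\rangle|$, and put $b_l=b_0+Rc_l$. With high probability, after reindexing, $\|b_l-\beta_l^*\|\le\eta_0D$ for all $l$.

**Lemma 5.9.** Fix $j$. Suppose that $\theta\le\eta_0$, $m\ge Cs\log d$, and $\|b_l-\beta_l^*\|\le\eta_0D$ for all $l\ne j$. Solve (8) with
$$\omega=\min_{l\ne j}|y-\langle X,b_l\rangle|,\qquad\mu=2\eta_0R/C_0.$$
With high probability, the solution $\hat b_j$ satisfies $\|\hat b_j-\beta_j^*\|\le C_1\sigma$.

### 5.5 Unbalanced Mixtures

With two unequal weights, a single linear program replaces the list.

**Lemma 5.10.** Let $K=2$ and $m\ge Cs\log d/\gamma^2$. Solve (8) with $\omega=1$ and $\mu=\gamma\kappa$. With high probability, the solution is within $32\sigma/\kappa$ of $\beta_1^*$ if $\gamma>1/2$, and within $41\theta D/\kappa$ of $\beta_1^*$ if (6) holds.

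### 5.6 Recovering Labels and Supports

The last lemma concerns labeled data. It is a version of T. Zhang's result on multi-stage convex relaxation [17], and we prove it for completeness.

**Lemma 5.11.** Given $m\ge Cs\log d$ samples from one component $\beta^*$, an efficient estimator has error at most $C\sigma\sqrt{s\log d/m}$ with high probability. On the same event, it has the sign vector of $\beta^*$ if all non-zero entries of $\beta^*$ have magnitude at least $C\sigma\sqrt{\log d/m}$.

*Proof of Theorem 4.4.* In case (d), define the constants with $\nu=1/4$. The numbers $C_0,C_1,\eta_0,\eta$ do not depend on $\theta$. Choose $\theta$ small enough for Lemmas 5.7–5.9, and so that $41\theta/\kappa\le\eta_0$ and $4C_1\theta<\nu$. Then take the constant in the lower bound on $\epsilon$ large enough for Lemma 5.1, and so that $\sqrt{2\epsilon}>(2C_1+1)\sigma\ell$.

*Estimates on each half.* In cases (a)–(c), Lemmas 5.4 and 5.7–5.9 give estimates $\hat b_j$ of all components with error at most $C_1\sigma$. This uses only $\sigma\le\theta D$, which proves the assertion without a margin. Since $4C_1\sigma<\nu D$, nearest-neighbor matching aligns the estimates from the two halves.

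In case (d) with $\gamma>1/2$, Lemma 5.10 gives such an estimate of $\beta_1^*$. If $\gamma\le1/2$, Assumption 4.2 holds and Lemma 5.10 gives $b_1$ within $\eta_0D$ of $\beta_1^*$. Lemmas 5.4 and 5.9 then give an estimate of $\beta_2^*$ with error at most $C_1\sigma$.

*Labels.* For sample $i$, use the estimates from the other half. By independence and a union bound, with high probability,
$$|e_i|\le\sigma\ell,\qquad|\langle X_i,\hat b_j-\beta_j^*\rangle|\le C_1\sigma\ell$$
for all $i$ and all estimated components $j$. If $z_i=j$, then $|y_i-\langle X_i,\hat b_j\rangle|\le(C_1+1)\sigma\ell$. If $z_i\ne j$ and $\mathcal M$ holds, this residual is at least
$$\sqrt{2\epsilon}-C_1\sigma\ell>(C_1+1)\sigma\ell.$$
Thresholding therefore identifies each estimated class exactly. In case (d), the other class is its complement. This proves property 1.

*Vectors.* By Chernoff's inequality, class $j$ has at least $np_j/2$ samples with high probability. Condition on the true labels and apply Lemma 5.11 to the true classes. Our algorithm runs the same estimator on the recovered classes, and the two outputs coincide when property 1 holds. This proves properties 2 and 3. ∎

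## 6 Concluding Remarks

For identifiable sub-Gaussian designs, order $s\log d$ samples per component suffice for exact label recovery. Imbalance makes this sample size available in polynomial time for two components. Without imbalance, exponent four suffices for every fixed number of separated components, and it is optimal for low-degree methods.

The running time in case (b) is a polynomial of large degree, depending on $K$, $\kappa$ and $\nu$, so that algorithm is not practical as stated. It remains open to reduce this degree, and to remove the comparability of pairwise distances when $K\ge3$.

## A Why Identifiability and a New Algorithm Are Needed

We adapt an example from [2]. Let $X$ be uniform on $\{-1,1\}^d$, let $e$ be uniform on $[-1/4,1/4]$, and let $p_1=p_2$. Take $\beta_1^*=-\beta_2^*$ to be the $k$-th coordinate vector. Then $\Sigma=I$ and the margin holds with $\epsilon=3/2$, so all three assumptions of [1] are met. However, $y-e$ is a uniform sign independent of $X$. The law of the data does not depend on $k$, so no sample size allows support recovery.

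The invexity argument in [1] uses the direction $-\overline W$ at a feasible matrix $\overline W$. For it to make the KKT conditions sufficient, the constraints must be invex for the same direction. For the constraint $1-W_{d+1,d+1}\le0$, invexity between feasible points would require $0\ge\overline W_{d+1,d+1}=1$.

## B Proofs of Lemmas 5.1–5.4

**Lemma 5.1.** Call a sample *typical* if $|e|\le\sigma\ell$ and $|\langle X,\beta_z^*-\beta_l^*\rangle|\ge\sigma\ell/\theta$ for all $l\ne z$. Let $\pi$ be the probability that a sample is not typical.

With probability at least $1-1/d$, all $|e_i|\le\sigma\ell$. If $\mathcal M$ also holds, then every sample is typical. Thus $(1-\pi)^n\ge1/d$, which gives $\pi\le\log d/n\le1/2$.

Choose any index $l(j)\ne j$ for each $j$. Since $\ell\ge2$,
$$D\ge\mathbb E|\langle X,\beta_z^*-\beta^*_{l(z)}\rangle|\ge\frac{\sigma\ell}{2\theta}\ge\frac\sigma\theta.$$
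The integrand in (6) vanishes on typical samples and is at most $|e|$. By Cauchy–Schwarz, its mean is at most $\sigma\sqrt\pi$. ∎

**Lemma 5.2.** Let $t=\log d$, and let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction principle [18, Theorem 4.12] bound the $L_t$ norm of the supremum by $4B$ times the $L_t$ norm of $\|m^{-1}\sum_i\varepsilon_iU_i\|_\infty$. By Bernstein's inequality, the latter is at most
$$C(d^2)^{1/t}A\big(\sqrt{t/m}+t/m\big)\le C'A\sqrt{t/m}.$$
Markov's inequality for the $t$-th moment completes the proof. ∎

**Lemma 5.3.** Sparsity gives $\|b^\circ+u\|_1-\|b^\circ\|_1\ge\|u\|_1-3\sqrt s\|u\|$. If $N(u)=8r$, the population version of (8) therefore increases from $b^\circ$ to $b^\circ+u$ by at least
$$\mu N(u)/4-\mu r=\mu r.$$
Apply Lemma 5.2 with $U=\omega X$, offsets $\omega(y-\langle X,b^\circ\rangle)$ and $B=8r\sqrt s$. The empirical increase is then at least $\mu r/2$ on the whole sphere $N(u)=8r$. By convexity, every minimizer lies inside that sphere. ∎

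**Lemma 5.4.** Take $\omega=1$. We have $L(\beta_1^*)\le D+\sigma\le2D$. The triangle inequality and (5) give
$$L(\beta_1^*+u)-L(\beta_1^*)\ge\kappa\|u\|-4D.$$
Lemma 5.3 with $\mu=\kappa$ yields $b_0$ with $N(b_0-\beta_1^*)\le32D/\kappa$. Since $N(\beta_1^*-\beta_j^*)\le3D$, we get $N(b_0-\beta_j^*)\le35D/\kappa$ for all $j$. Hence $L(b_0)\le36D/\kappa$.

For a pair $j,l$ at distance $D$,
$$L(b_0)\ge\nu\,\mathbb E\big[|e+\langle X,\beta_j^*-b_0\rangle|+|e+\langle X,\beta_l^*-b_0\rangle|\big]\ge\nu\kappa D.$$
The absolute residual at $b_0$ has sub-Gaussian norm at most $CD$. With high probability, its mean $\widehat L$ on a fresh batch is within a factor two of $L(b_0)$. Set $R=70\widehat L/(\nu\kappa^2)$. Then $35D/\kappa\le R\le C_0D$. ∎

## C Proof of Lemma 5.5

We use three known results.

1. There is an absolute constant $c_0$ such that every vector $X$ satisfying the sub-Gaussian bound of Section 2 obeys $X\preceq_{\rm cx}c_0G$ [13, Theorem 1.1].
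2. If $Z$ has finite support and $Z\preceq_{\rm cx}G/2$, there is a coupling with $\mathbb E[G\mid Z]=Z$ in which each conditional law of $G$ has a log-concave density with respect to standard Gaussian measure [14, Proposition 3.3].
3. Every such conditional law is the image of standard Gaussian measure under a 1-Lipschitz map. This is Caffarelli's contraction theorem; see [14, Theorem 2.4].

Let $\Lambda$ denote the supremum in the lemma, and let $Z=X/(2c_0)$. By homogeneity, it suffices to prove $|\mathbb E\Phi(Z)|\le\Lambda$. Conditional expectations of $Z$ along a generating sequence of finite partitions converge to $Z$ in $L_4$, and they remain dominated by $G/2$. We may therefore assume that $Z$ has finite support.

Let $T_x$ be the Lipschitz map for the conditional law given $Z=x$. Let $B$ be a standard Brownian motion independent of $Z$. As in [14], consider the martingale
$$W_t=\mathbb E[T_Z(B_1)\mid Z,(B_u)_{u\le t}].$$
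Then $W_0=Z$ and $W_1$ is standard Gaussian, so $W_t\preceq_{\rm cx}G$ by Jensen's inequality. Moreover, $dW_t=J_t\,dB_t$, where $J_t$ is the Jacobian of a Gaussian smoothing of $T_Z$. In particular, $\|J_t\|\le1$.

All moments of $W_t$ are bounded uniformly in $t$, so Itô's formula gives
$$|\mathbb E\Phi(G)-\mathbb E\Phi(Z)|=\frac12\Big|\int_0^1\mathbb E\langle\nabla^2\Phi(W_t),J_tJ_t^\top\rangle\,dt\Big|\le\frac\Lambda2.$$
The same calculation for $B_t$, together with $\Phi(0)=0$, gives $|\mathbb E\Phi(G)|\le\Lambda/2$. Adding the two bounds proves the lemma. ∎

## D Proof of Lemma 5.6

Let $\bar v=\widetilde{\mathbb E}v$. Then $\|\bar v\|^2+\operatorname{tr}S=\widetilde{\mathbb E}\|v\|^2\le1$. A linear form $\langle u,v\rangle$ equals $w^\top Hw$ for a symmetric $H$ of norm $\|u\|/2$. Hence $\|S\|\le\alpha/4$.

Let $\mathbb E_N$ denote expectation over $v\sim\mathcal N(\bar v,S)$. For symmetric $B$,
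$$\operatorname{Var}_N(v^\top Bv)=4\bar v^\top BSB\bar v+2\operatorname{tr}(BSBS)\le\alpha\|B\|^2.$$
Thus both functionals $\mathsf E\in\{\widetilde{\mathbb E},\mathbb E_N\}$ satisfy
$$\operatorname{Var}_{\mathsf E}(v^\top Bv)\le\alpha\|B\|^2,\qquad\mathsf E\|v\|^4\le2.\tag{9}$$
They also agree on all polynomials of degree at most two. Define the homogeneous quartic
$$\Phi(x)=\widetilde{\mathbb E}Q_v(x)^2-\mathbb E_NQ_v(x)^2=\widetilde{\operatorname{Var}}\,Q_v(x)-\operatorname{Var}_NQ_v(x).$$

**Controlling the Hessian.** Write $r_j=\langle v_j,x\rangle$. For symmetric $A$,
$$\langle A,\nabla_x^2[Q_v(x)^2]\rangle=\sum_{j,l}\big(4r_l^2\,v_j^\top Av_j+8r_jr_l\,v_j^\top Av_l\big).\tag{10}$$
Each term is a product of two quadratics in $v$. Applying $\widetilde{\mathbb E}-\mathbb E_N$ to such a product gives the difference of two covariances.

Suppose that $\|A\|\le1$. By (9), the factor containing $A$ has variance at most $\alpha$. The other factor has second moment at most $\mathsf EQ_v(x)^2$, because $Q_v(x)^2=\sum_{j,l}(r_jr_l)^2$. Cauchy–Schwarz and duality of norms give
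$$\|\nabla^2\Phi(x)\|_*\le12K^2\sqrt\alpha\sum_{\mathsf E}\big(\mathsf EQ_v(x)^2\big)^{1/2}.\tag{11}$$

For $A=uu^\top$, the right side of (10) is a sum of squares of quadratics in $v$. Hence $x\mapsto\mathsf EQ_v(x)^2$ is convex. For every $W\preceq_{\rm cx}G$, it follows that
$$\mathbb E_W\mathsf EQ_v(W)^2\le\mathsf E\,\mathbb E_GQ_v(G)^2=\mathsf E\Big[\|v\|^4+2\sum_{j,l}\langle v_j,v_l\rangle^2\Big]\le3\,\mathsf E\|v\|^4\le6.$$
The second inequality holds because $\|v_j\|^2\|v_l\|^2-\langle v_j,v_l\rangle^2$ is a sum of squares. Now (11) and Lemma 5.5 give $|\mathbb E\Phi(X)|\le C\sqrt\alpha$.

**Controlling the covariance.** Under $\mathbb E_N$, the vector $(r_1,\dots,r_K)$ is Gaussian, with covariance $\Gamma_x$, say. Its squared norm is $Q_v(x)$, so
$$\operatorname{Var}_NQ_v(x)\ge2\operatorname{tr}(\Gamma_x^2)\ge\frac2K(\operatorname{tr}\Gamma_x)^2.$$
If $S_{jj}$ are the diagonal blocks of $S$, then
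$$\mathbb E\operatorname{tr}\Gamma_X=\sum_j\operatorname{tr}(\Sigma S_{jj})\ge\kappa^2\operatorname{tr}S.$$
Average over $X$, and apply Jensen's inequality and the bound on $\mathbb E\Phi(X)$. ∎

## E Proof of Lemma 5.7

Projection onto the unit ball does not increase the distance to any $a_j$, so we apply it to all candidates.

**Case (a).** For each $P\subseteq\{1,\dots,d\}$ of size $s$, intersect the unit ball with the affine space $\{(\beta-b_0)/R:\operatorname{supp}\beta\subseteq P\}$. Take an $\eta$-net of each intersection. The union has at most $d^s(3/\eta)^s$ points.

**Case (b).** Set $\zeta=\eta\sqrt\nu/2$. Choose constants $\alpha,\delta$ so small that Lemma 5.6 yields
$$\operatorname{tr}S+\alpha/4<\zeta^2\quad\text{whenever}\quad\mathbb E_X\widetilde{\operatorname{Var}}\,Q_v(X)\le6\delta.\tag{12}$$
Require $\theta^4\le\delta$.

*Step 1: the relaxation is accurate.* The entries of $X^{\otimes4}$ and $Y^2XX^\top$ have bounded variance. Since $m\ge Cs^4\log d$, all median-of-means estimates have error at most $\delta/(3s^2)$ with high probability. On this event,
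$$|\widetilde{\mathbb E}\widehat{\mathcal R}-\widetilde{\mathbb E}\mathcal R|\le\delta\quad\text{for all }\widetilde{\mathbb E}\in\mathcal P_0.$$
By (2), evaluation at $v^*$ belongs to $\mathcal P_0$. By (3),
$$-\mathbb Ef^2-\delta\le\min_{\mathcal P_0}\widetilde{\mathbb E}\widehat{\mathcal R}\le\widehat{\mathcal R}(v^*)\le-\mathbb Ef^2+2\delta.$$
So evaluation at $v^*$ belongs to $\mathcal P$, and every member of $\mathcal P$ satisfies
$$\mathbb E_X\widetilde{\operatorname{Var}}\,Q_v(X)\le\mathbb E_X\widetilde{\mathbb E}(Q_v(X)-f(X))^2\le6\delta.$$

*Step 2: the game has value at least $\alpha$.* Suppose that some $\widetilde{\mathbb E}\in\mathcal P_g$ has payoff at most $\alpha$ in (4) against every law in $\mathcal H$. A fixed symmetric matrix of norm one, multiplied by a standard normal scalar, has its law in $\mathcal H$. Therefore
$$\widetilde{\mathbb E}\langle H_0,ww^\top-\Omega\rangle^2\le\alpha\|H_0\|^2\quad\text{for every symmetric }H_0.$$
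This implies the variance hypothesis of Lemma 5.6. Taking $H_0$ to represent a linear form in $v$ also gives $\|\widetilde{\mathbb E}v-g\|^2\le\alpha/4$. By (12),
$$\widetilde{\mathbb E}\|v-g\|^2=\operatorname{tr}S+\|\widetilde{\mathbb E}v-g\|^2<\zeta^2,$$
which contradicts the definition of $\mathcal P_g$. By the minimax theorem, the law chosen in the search has payoff at least $\alpha$ against all of $\mathcal P_g$.

*Step 3: a potential decreases.* Let $w^*=(1,v^*)$ and define
$$F(\Theta)=2\log(1+\operatorname{tr}e^\Theta),\qquad\Psi(\Theta)=F(\Theta)-w^{*\top}\Theta w^*.$$
The function $F$ is convex with gradient $\Omega$. Since $\|w^*\|^2\le2$, we have $\Psi\ge0$. Also $\Psi(0)=2\log(Kd+2)$. One update changes $\Psi$ by
$$-\tau\langle H,w^*w^{*\top}-\Omega\rangle+\rho,\qquad\rho:=F(\Theta+\tau H)-F(\Theta)-\tau\langle H,\Omega\rangle\ge0.$$
For a centered Gaussian symmetric matrix $H$, Lieb's concavity theorem gives [19, Sections 3–4]
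$$\mathbb E\operatorname{tr}e^{\Theta+\tau H}\le\operatorname{tr}\exp\big(\Theta+\tfrac{\tau^2}2\mathbb EH^2\big)\le e^{\tau^2/2}\operatorname{tr}e^\Theta.$$
By Jensen's inequality, $\mathbb E\rho\le\tau^2$. Hence $\rho\le20\tau^2$ with probability at least $0.95$.

Suppose that the current vector satisfies $\|g-v^*\|\ge\zeta$. Then evaluation at $v^*$ lies in $\mathcal P_g$, so the search does not stop. By Step 2, the centered Gaussian variable $\langle H,w^*w^{*\top}-\Omega\rangle$ has variance at least $\alpha$. It exceeds $\sqrt\alpha$ with probability at least $0.15$. Thus, with conditional probability at least $0.1$, the potential falls by at least
$$\tau\sqrt\alpha-20\tau^2=\alpha/80.$$

*Step 4: repetition.* Call a round *good* if the potential falls by $\alpha/80$, or if a vector within $\zeta$ of $v^*$ has been recorded by that round. Given the past, each round is good with probability at least $0.1$. Since $T\alpha/80>\Psi(0)$, the potential cannot fall by this amount $T$ times. One run therefore records a vector within $\zeta$ of $v^*$ with probability at least $10^{-T}$.

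Perform $10^T\lceil\log d\rceil\le d^C$ independent runs. At least one succeeds with probability at least $1-1/d$. List all vectors $tg_j$, where $g=(g_1,\dots,g_K)$ was recorded and $t\in\zeta\mathbb Z\cap[0,\nu^{-1/2}]$. If $\|g-v^*\|<\zeta$ and $|t-p_j^{-1/2}|\le\zeta$, then
$$\|tg_j-a_j\|\le\zeta/\sqrt\nu+\zeta\le\eta.$$

**Case (c).** For a large constant $B$, let $h(u)=u^2-(|u|-B)_+^2$. This function is convex and $2B$-Lipschitz, and $0\le u^2-h(u)\le u^4/B^2$. Let $\widehat M$ minimize $\widehat{\mathbb E}h(Y^2-X^\top MX)$ over
$$\{M\succeq0:\ \operatorname{tr}M\le1,\ \|M\|_1\le s\}.$$
This set contains $M_{v^*}$. On it, $\mathbb E(Y^2-X^\top MX)^4\le C$, by diagonalizing $M$ and using Minkowski's inequality. Lemma 5.2 with $U=XX^\top$ gives, with high probability,
$$\mathbb E(X^\top\widehat MX-f(X))^2\le\theta^4+C/B^2+CBs\sqrt{\log d/m}.$$
Take $B$ large, $\theta$ small, and then $m/(s^2\log d)$ large. The extra hypothesis of (c) now gives $\|\widehat M-M_{v^*}\|_F\le\nu\eta^2/8$.

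Let $\Pi$ project onto the orthogonal complement of the top $K$ eigenvectors of $\widehat M$. Since $M_{v^*}$ has rank at most $K$, Weyl's inequality gives
$$\nu\|\Pi a_j\|^2\le\|\Pi M_{v^*}\Pi\|\le2\|\widehat M-M_{v^*}\|\le\nu\eta^2/4.$$
An $\eta/2$-net of the unit ball in the span of those eigenvectors is an $\eta$-list. ∎

## F Proofs of Lemmas 5.8–5.10

**Lemma 5.8.** Write $V(c)=\mathbb E\min_l|Y-\langle X,c_l\rangle|$. These losses have bounded sub-Gaussian norm. By a union bound, all their empirical means over $c\in\mathcal L^K$ are within $\eta$ of $V(c)$ with high probability.

Some tuple has $V\le\eta+\theta\le2\eta$, so the selected tuple has $V\le4\eta$. On the other hand, (5) gives
$$V(c)\ge\nu\kappa\max_j\min_l\|a_j-c_l\|-\theta.$$
Every $\beta_j^*$ is therefore within $5\eta R/(\nu\kappa)\le\eta_0D$ of some $b_l$. Since $2\eta_0<\nu$, different components are matched to different indices. ∎

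**Lemma 5.9.** We verify (7) at $b^\circ=\beta_j^*$. The weight $\omega$ has sub-Gaussian norm at most $CD$.

Given $z=j$, moving from $\beta_j^*$ to $\beta_j^*+u$ changes the absolute residual by at least $|\langle X,u\rangle|-2|e|$. On this class,
$$\omega\ge\min_{l\ne j}|\langle X,\beta_j^*-b_l\rangle|-|e|,\qquad\mathbb E[\omega^2\mid z=j]^{1/2}\le2D.$$
Also $\|\beta_j^*-b_l\|\ge\nu D/2$ for $l\ne j$. By (5), the conditional mean of the weighted change is at least
$$\tfrac12\kappa^2\nu D\|u\|-\sigma\|u\|-4D\sigma.$$
Given $z=l\ne j$, we have $\omega\le|e+\langle X,\beta_l^*-b_l\rangle|$. The conditional mean is then at least $-(\sigma+\eta_0D)\|u\|$.

Average over $z$, using $p_j\ge\nu$, $\sigma\le\eta_0D$ and $D\le R\le C_0D$. This gives
$$L(\beta_j^*+u)-L(\beta_j^*)\ge2\eta_0D\|u\|-4D\sigma\ge\mu\big(\|u\|-2C_0\sigma/\eta_0\big).$$
Lemma 5.3 completes the proof. ∎

**Lemma 5.10.** Write $A_b=e+\langle X,\beta_1^*-b\rangle$ and $Z=\langle X,\Delta\rangle$. Then
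$$L(b)=\gamma\,\mathbb E|A_b|+p_2\,\mathbb E\big[|A_b|+|A_b-Z|\big].$$
The bracket equals $|Z|$ plus twice the distance from $A_b$ to the segment joining $0$ and $Z$.

Take $b^\circ=\beta_1^*-t\Delta$ with $0\le t\le1/2$, so that $A_{b^\circ}=e+tZ$. At this point the distance is at most $(|e|-t|Z|)_+$, and $\mathbb E|A_{b^\circ}|\le\sigma+tD$. Since $2p_2\le1$,
$$L(b^\circ+u)-L(b^\circ)\ge\gamma\big(\kappa\|u\|-2\sigma-2tD\big)-\mathbb E(|e|-t|Z|)_+.$$
The vector $b^\circ$ is $2s$-sparse, so Lemma 5.3 gives
$$\|\hat b-\beta_1^*\|\le tD+\frac8\kappa\Big(2\sigma+2tD+\frac1\gamma\mathbb E(|e|-t|Z|)_+\Big).$$
For the first claim, take $t=0$. For the second, take $t=\theta$ and use (6), $\sqrt{\log d/n}\le\gamma$ and $\sigma\le\theta D$. ∎

## G Proof of Lemma 5.11

Let $\mathbf X$ and $\mathbf y$ collect the data, and let $P=\operatorname{supp}\beta^*$. By Lemma 5.2 and (5), with high probability,
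$$\|\mathbf Xu\|/\sqrt m\ge\widehat{\mathbb E}|\langle X,u\rangle|\ge\kappa\|u\|/2\quad\text{whenever }\|u\|_1\le6\sqrt s\|u\|.\tag{13}$$
By Bernstein's inequality, all columns of $\mathbf X$ have norm at most $C\sqrt m$ with high probability.

Let $b^{\rm or}$ be the least squares estimator supported on $P$. Put $\lambda=C\sigma\sqrt{\log d/m}$ and $\vartheta=24\lambda/\kappa^2$. For $b\in\{\beta^*,b^{\rm or}\}$, let $g(b)=\mathbf X^\top(\mathbf y-\mathbf Xb)/m$. Given $\mathbf X$, the coordinates of $g(b)$ and of $b^{\rm or}-\beta^*$ are sub-Gaussian with parameter $C\sigma/\sqrt m$. With high probability,
$$\|g(b)\|_\infty\le\lambda/2,\qquad\|b^{\rm or}-\beta^*\|_\infty\le\vartheta.$$
Moreover, $g(b^{\rm or})$ vanishes on $P$.

Start from $F_0=\emptyset$ and compute
$$\beta^{(t)}\in\arg\min_\beta\ \frac1{2m}\|\mathbf y-\mathbf X\beta\|^2+\lambda\|\beta_{F_{t-1}^c}\|_1,\qquad F_t=\{k:|\beta_k^{(t)}|>\vartheta\}.$$
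Return the iterate with $t=\lfloor\log_4s\rfloor+2$.

Suppose that $F=F_{t-1}$ satisfies $|F\setminus P|\le s$, and put $u=\beta^{(t)}-b$. Comparing objective values gives
$$\frac1{2m}\|\mathbf Xu\|^2+\frac\lambda2\|u_{(P\cup F)^c}\|_1\le\frac{3\lambda}2\|u_J\|_1.$$
Here $J=P\cup F$ for $b=\beta^*$, and $J=P\triangle F$ for $b=b^{\rm or}$. Thus $\|u\|_1\le4\sqrt{2s}\|u\|$, and (13) gives
$$\|u\|\le\vartheta\sqrt{|J|}/2.\tag{14}$$
In particular, at most $|J|/4$ coordinates of $u$ have magnitude at least $\vartheta$.

With $b=\beta^*$, this shows that $|F_t\setminus P|\le s/2$. By induction, (14) holds at every step, and every iterate has error at most $\vartheta\sqrt s$.

Now suppose that all non-zero entries of $\beta^*$ exceed $3\vartheta$ in magnitude. Then $b^{\rm or}$ has the correct signs, and its entries on $P$ exceed $2\vartheta$ in magnitude. With $b=b^{\rm or}$, every $k\in P\triangle F_t$ has $|u_k|\ge\vartheta$. Hence $|P\triangle F_t|\le|P\triangle F_{t-1}|/4$. After $\lfloor\log_4s\rfloor+1$ steps we have $F_t=P$, and (14) shows that the next iterate equals $b^{\rm or}$. ∎

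## H Proof of Theorem 4.6

The construction embeds sparse non-Gaussian component analysis [20, 21] in mixed regression. The link between three matching moments and exponent four is known in that setting. The calculation below also tracks $\gamma$ and $\log d$.

**The design.** The sub-Gaussian bound follows from $\cosh x\le e^{x^2/2}$. For a unit vector $u$, the variable $\langle X,u\rangle$ has the law of $a\xi+bG_1$ with $a,b\ge0$ and $a^2+b^2=1$.

Its density on $[-1/4,1/4]$ is at most one. If $b\ge1/2$, this is immediate. Otherwise the interval is at distance more than $1/2$ from $\pm a$, and a normal density at distance $r$ from its mean is at most $1/(4r)$.

Hence $\mathbb P(|\langle X,u\rangle|\le1/(4K))\le1/(2K)$. A union bound gives Assumption 4.1 with $\kappa=1/(8K)$.

**Hermite expansion.** Put $V=yX$. Under both laws, $y$ is a uniform sign independent of $V$, and under $\mathbb P_1$ this holds conditionally on $\beta$. Under $\mathbb P_0$, the vector $V$ is standard Gaussian. Under $\mathbb P_1$, it has the conditional law of $t\beta+(I-\beta\beta^\top)G$. Averaging over the responses reduces the problem to polynomials of degree at most $k$ in $V_1,\dots,V_n$.

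Let $h_r$ be the orthonormal Hermite polynomials, and let $c_r=\mathbb Eh_r(t)$. Their generating function gives, for each multi-index $\mathbf a$,
$$\mathbb E[h_{\mathbf a}(V)\mid\beta]=c_{|\mathbf a|}\sqrt{|\mathbf a|!/\mathbf a!}\ \beta^{\mathbf a}.$$
Put $\phi(x)=\sum_{r\ge0}c_r^2x^r$, and let $\psi$ be the part of $\phi^n$ of degree at most $k$. Parseval's identity and the multinomial theorem give
$$1\le\mathrm{Adv}_k^2\le\mathbb E\,\psi(\langle\beta,\beta'\rangle),$$
where $\beta'$ is an independent copy of $\beta$.

We have $c_0=1$, $c_1=\gamma$, $c_2=0$ and $c_3^2=2\gamma^2/3$. Cramér's inequality $|h_r(x)|\le1.09\,e^{x^2/4}$ gives $c_r^2\le2$ for all $r$. Therefore
$$\phi(x)\le1+2\gamma^2x+4x^4\qquad(0\le x\le1/2).$$

**Summing over overlaps.** Let
$$B=\frac{2n\gamma^2}s+\frac{4nk^3}{s^4}\le\frac14\log d.$$
For $j\le k$, the bound on $\phi$ gives $\psi(j/s)\le e^{jB}$. For $j>k$, the coefficients of $\psi$ are non-negative, so
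$$\psi(j/s)\le(j/k)^k\psi(k/s)\le e^{j(1+B)}.$$
The supports of $\beta$ and $\beta'$ share $j$ coordinates with probability at most $\binom sj(s/d)^j\le(s^2/d)^j$. Since $s^2/d\le d^{-1/2}$,
$$\mathrm{Adv}_k^2\le\sum_{j\ge0}\big(e\,d^{-1/4}\big)^j=1+O(d^{-1/4}).\qquad∎$$
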